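\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}

\title{The Price of Speed in the Implicit Regularization of Stationary Momentum Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhou and Fu showed that momentum gradient flow, stopped at time $t=\sqrt{2/\lambda}$, has at most 1.54 times the risk of ridge regression, and at most 1.035 times its Bayes risk under optimal tuning. Their flow has constant coefficients, but its friction is built from the eigendecomposition of the design. We determine what is possible without that knowledge, over all time-invariant linear gradient methods with arbitrary, even infinite, memory. Suppose that time $t$ is matched with the penalty $\lambda\approx t^{-q}$. The best risk ratio is then $1+\Theta(q^2/(2-q)^2)$, and the best Bayes risk ratio is $1+\Theta(q^4/(2-q))$. We find the exact leading constants as $q\to0$ and as $q\to2$. No finite ratio is possible at $q=2$, and the Bayes ratio 1.035 forces a method to be polynomially slower than gradient descent. The best two-sided risk ratio is exactly $\pi q/\sin\pi q$ for $q<1$, and is infinite otherwise. Fractional gradient flow and an explicit discretization of it give the matching upper bounds.
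\end{abstract}

\section{Introduction}
An optimization algorithm that is stopped early often behaves like a penalized estimator. For least squares, this can be quantified by comparing the risk along the optimization path with the risk along the ridge path. Ali, Kolter and Tibshirani~\cite{AKT} did so for gradient flow (GF) under the calibration $\lambda=1/t$. They obtained a risk ratio of 1.69 and a Bayes risk ratio of 1.22, and Sheng and Ali~\cite{SA} lowered the latter to 1.0786. Wang, Zhou and Fu~\cite{WZF} studied the momentum gradient flow (MGF) $\beta''+D\beta'=-\nabla L(\beta)$ and obtained 1.54 and 1.035 under $\lambda=2/t^2$. Thus a flow with constant coefficients is both quadratically faster than GF and closer to ridge in Bayes risk.

The friction $D$ in~\cite{WZF} damps each eigendirection almost critically. It is essentially twice the square root of the sample covariance, which a gradient method does not have. In this paper we ask how much of the gain can be recovered, or exceeded, by using past gradients in a better way. We allow any fixed linear rule for combining them.

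Earlier negative results concern particular families. Sheng and Ali~\cite{SA} showed that the Nesterov and heavy ball flows cannot be coupled tightly to ridge along the whole path. Yarotsky and Velikanov~\cite{YV} showed that stationary methods with finite memory do not improve the convergence exponent of gradient descent. Infinite memory does improve it, as shown by the fractional flows of Zhang and Hofmann~\cite{ZH} and the corner algorithms of Yarotsky~\cite{Y}. Yarotsky also observed that stability limits the order of a power-law corner to two. We take the fractional methods from this line of work. Our contribution is to bound their risk relative to ridge, and to prove matching lower bounds for every memory kernel, with no assumption on its sign, regularity or asymptotic form.

Write $C_U(q)$, $C_B(q)$ and $C_T(q)$ for the best upper, Bayes and two-sided risk ratios when $\lambda\approx t^{-q}$ (see Section~\ref{sec:risk}). The main results are the following.
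\begin{itemize}
\item $C_T(q)=\pi q/\sin\pi q$ for $0<q<1$, and $C_T(q)=\infty$ for $q\ge1$ (Theorem~\ref{thm:T}).
\item The Bayes ratio 1.035 is attainable at $q=0.6$, but it forces $q<0.995$ (Theorem~\ref{thm:1035}).
\item Both constants of~\cite{WZF} can be brought arbitrarily close to 1 by slowing down. As $q\to0$, $C_U(q)-1\sim\pi^2q^2/48$ and $C_B(q)-1\sim(\pi^2q^2/48)^2$ (Theorem~\ref{thm:slow}).
\item The calibration of~\cite{WZF} can be approached but not reached. As $q\to2$,
\[
C_U(q)\sim\frac{32}{\pi^2e^2(2-q)^2},\qquad C_B(q)\sim\frac{4b_1}{\pi e(2-q)},\qquad\text{where } b_1=\max_{x>0}\frac{1-\cos x}{x},
\]
and both are infinite for $q\ge2$ (Theorem~\ref{thm:fast}).
\end{itemize}

\section{Stationary Momentum Methods and Ridge}
\subsection{Methods with a Memory Kernel}
Let $L(\beta)=\|y-X\beta\|^2/(2n)$ with $X\in\mathbb R^{n\times p}$. Write $X^{\rm T}X/n=VSV^{\rm T}$, with eigenvectors $v_i$ and eigenvalues $s_i$. We consider only designs with all $s_i\in(0,1]$. This makes the lower bounds stronger and lets us include discrete iterations.

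A \emph{stationary method} is given by a real signed measure $K$ on $[0,\infty)$ that has finite variation on bounded intervals, has no atom at $0$, and does not depend on the data. Its path solves
\begin{equation}\label{eq:method}
\beta(t)=-\int_{[0,t]}\nabla L(\beta(t-r))\,K(dr).
\end{equation}
GF has $K(dr)=dr$, and MGF with scalar friction $\mu$ has $K(dr)=\mu^{-1}(1-e^{-\mu r})dr$. Atoms at the positive integers give the iterations $\beta_k=-\sum_{j=1}^kK(\{j\})\nabla L(\beta_{k-j})$. These include momentum gradient descent and its variants with any number of momentum buffers and constant parameters.

If $\hat\beta^{\rm ls}$ is the least squares solution, then $\beta(t)=V(I-H(S,t))V^{\rm T}\hat\beta^{\rm ls}$, where $H_s=H(s,\cdot)$ solves
\begin{equation}\label{eq:volterra}
H_s+s\,K*H_s=1.
\end{equation}
Since $K$ has no atom at $0$, the Neumann series $H(s,t)=\sum_{j\ge0}(-s)^jK^{*j}([0,t])$ is entire in $s$. Ridge with penalty $\lambda\in(0,\infty]$ has the same form, with $H$ replaced by
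\[
\rho=\frac{\lambda}{\lambda+s}.
\]

\subsection{Fractional Gradient Flow}
For $0<q<2$, the \emph{fractional flow}~\cite{ZH} has $K(dr)=r^{q-1}dr/\Gamma(q)$. Then $H(s,t)=E_q(-st^q)$, where $E_q$ is the Mittag-Leffler function. Fix $\pi/2<\vartheta<\min(\pi,\pi/q)$. Let $\mathcal C$ consist of the rays $\arg z=\pm\vartheta$, $|z|\ge1$, joined by the unit arc through $1$. Hankel's formula reads
\begin{equation}\label{eq:hankel}
E_q(-x)=\frac1{2\pi i}\int_{\mathcal C}\frac{z^q}{z^q+x}\,\frac{e^z\,dz}{z},\qquad x\ge0 .
\end{equation}
On $\mathcal C$ the quantity $|z^q+x|$ is comparable to $|z|^q+x$. Hence
\begin{equation}\label{eq:finite}
\sup_{x>0}\,(1+x)|E_q(-x)|<\infty,\qquad \sup_{x>0}\,(1+1/x)|1-E_q(-x)|<\infty .
\end{equation}
The \emph{fractional iteration} with step size $\eta$ has $K(\{j\})=\eta\binom{j+q-2}{j-1}$ for $j\ge1$. It uses one new gradient per step.

\section{Measures of Risk}\label{sec:risk}
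\subsection{Three Comparisons with Ridge}
Let $y$ have mean $X\beta_0$ and covariance $\sigma^2I$. The risk of (\ref{eq:method}) is
\begin{equation}\label{eq:risk}
\mathbb E\|\beta(t)-\beta_0\|^2=\sum_{i=1}^p\Big[(v_i^{\rm T}\beta_0)^2H(s_i,t)^2+\frac{\sigma^2}{n}\frac{(1-H(s_i,t))^2}{s_i}\Big].
\end{equation}
The Bayes risk is the mean of (\ref{eq:risk}) under a prior with $\mathbb E\beta_0\beta_0^{\rm T}=(\alpha\sigma^2/n)I$. For ridge it is minimized at $\lambda=1/\alpha$.

A \emph{calibration} is a nonincreasing map $\lambda:(0,\infty)\to(0,\infty]$. Its \emph{speed} is
\[
\limsup_{t\to\infty}\frac{\log(1/\lambda(t))}{\log t}.
\]
We consider three guarantees with a constant $C\ge1$. Each is required for all $t>0$ and all designs.
\begin{itemize}
\item[(U)] For all $\beta_0$ and $\sigma$, the risk of $\beta(t)$ is at most $C$ times that of ridge at $\lambda(t)$.
\item[(T)] For all $\beta_0$ and $\sigma$, it is between $1/C$ and $C$ times that of ridge at $\lambda(t)$.
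\item[(B)] For $\alpha=1/\lambda(t)$, the Bayes risk of $\beta(t)$ is at most $C$ times that of optimally tuned ridge.
\end{itemize}
Theorem~1 of~\cite{WZF} is (U) at speed 2, and their Theorem~2 is proved by establishing (B) at speed 2. Guarantee (T) asks in addition that the two risk curves agree. Clearly (T) implies (U), and (U) implies (B).

For $q>0$, let $C_U(q)$, $C_T(q)$ and $C_B(q)$ be the infima of the admissible $C$ over all stationary methods and all calibrations of speed at least $q$. They are nondecreasing in $q$.

\begin{lemma}\label{lem:spectral}
With $\rho=\lambda(t)/(\lambda(t)+s)$, guarantees (U) and (B) are respectively equivalent to
\begin{gather}
|H|\le\sqrt C\rho,\qquad|1-H|\le\sqrt C(1-\rho),\label{eq:U}\\
(H-\rho)^2\le(C-1)\rho(1-\rho),\label{eq:B}
\end{gather}
for all $s\in(0,1]$ and $t>0$. Guarantee (T) is equivalent to (\ref{eq:U}) together with $|H|\ge\rho/\sqrt C$ and $|1-H|\ge(1-\rho)/\sqrt C$. Moreover, (\ref{eq:B}) implies $H^2\le C\rho$ and $(1-H)^2\le C(1-\rho)$.
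\end{lemma}
\begin{proof}
For sufficiency, compare (\ref{eq:risk}) term by term. For necessity take $p=1$, and for (U) and (T) let $\beta_0=0$ or $\sigma\to0$. In case (B), the ratio of corresponding summands is
\begin{equation}\label{eq:ratio}
\frac{H^2}{\rho}+\frac{(1-H)^2}{1-\rho}=1+\frac{(H-\rho)^2}{\rho(1-\rho)} .
\end{equation}
If $\lambda(t)=\infty$, every condition says that $H=1$.
\end{proof}

The same conditions characterize the guarantees for in-sample prediction risk, so our results hold for that risk as well. By (\ref{eq:finite}), $C_B(q)\le C_U(q)<\infty$ for $q<2$. The next lemma shows that our upper bounds also hold when time counts gradient evaluations. A Mittag-Leffler limit for such iterations appears in~\cite{Y}; we need it uniformly over the spectrum.

\begin{lemma}\label{lem:discrete}
Suppose that the fractional flow satisfies (U), (T) or (B) with constant $C$ and $\lambda(t)=ct^{-q}$. For each $C'>C$, the fractional iteration with small enough $\eta$ satisfies the same guarantee with constant $C'$ and speed $q$.
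\end{lemma}
\begin{proof}
Put $\psi(w)=e^w(1-e^{-w})^q$. Taking generating functions in (\ref{eq:volterra}) gives, for small $\eta$,
\[
H(s,k)=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}\frac{\psi(w)}{\psi(w)+s\eta}\,\frac{e^{kw}\,dw}{1-e^{-w}} .
\]
The same formula with numerator $s\eta$ gives $1-H(s,k)$. Move the path to $\mathcal C/k$, cut off at a small fixed radius $r_0$ and continued vertically to $\Im w=\pm\pi$. The horizontal pieces cancel by periodicity. In the region swept, $|\psi+s\eta|$ is comparable to $|\psi|+s\eta$. Indeed, $\psi(w)=w^q(1+O(w))$ for $|w|\le r_0$, and $|\psi|$ is bounded below elsewhere.

Set $w=z/k$ and $x=s\eta k^q$. Multiply the two formulas by $1+x$ and $1+1/x$, respectively. The vertical pieces are exponentially small in $k$. On the remaining part, $k^q\psi(z/k)\to z^q$. The integrands therefore converge, uniformly in $x$, to those obtained from (\ref{eq:hankel}), and they are $O(|z|^q|e^z|)$. Hence
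\[
|H(s,k)-E_q(-x)|\le\varepsilon_k\,x/(1+x)^2,\qquad\varepsilon_k\to0,
\]
uniformly in $s\in(0,1]$ and small $\eta$.

For $\lfloor t\rfloor=k$, use the nonincreasing calibration $\lambda=c\,\Gamma(k)/(\eta\Gamma(k+q))\sim c/(\eta k^q)$, which is infinite at $k=0$. By Lemma~\ref{lem:spectral}, the guarantee holds with $C'$ for all $k\ge k_0$, where $k_0$ does not depend on $\eta$. For $1\le k<k_0$, let $\eta\to0$. Uniformly in $s$, we have $H\to1$, $\rho\to1$ and $(1-H)/(1-\rho)\to c/\Gamma(1+q)$. The flow has the same limits as $st^q\to0$, so the guarantee holds for these $k$ too.
\end{proof}

\subsection{The Underlying Ridge Problems}
Our lower bounds start from the fact that an exponential average of any stationary path is a ridge estimator. For gradient descent this was observed by Neu and Rosasco~\cite{NR}. We also use that stability over an interval of curvatures forces a transfer function to omit an interval, as in~\cite{UPS,Y}. Let $\HH=\{\Re z>0\}$, and let a hat denote the Laplace transform in $t$.

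\begin{lemma}\label{lem:phi}
Suppose that (B) holds with speed $q>0$. For all $s>0$ put
\[
h(s,t)=\frac1{1+s}H\Big(\frac s{1+s},t\Big),\qquad\Lambda(t)=\frac{\lambda(t)}{1+\lambda(t)}\in(0,1].
\]
\begin{enumerate}
\item[(i)] The function $h$ satisfies (\ref{eq:B}) for all $s>0$, with $\rho=\Lambda/(\Lambda+s)$. Under (U) it also satisfies (\ref{eq:U}).
\item[(ii)] There is a holomorphic $\phi:\HH\to\HH$ with $|\arg\phi(z)|\le|\arg z|$ such that
\begin{equation}\label{eq:laplace}
z\hat h(s,z)=\frac{\phi(z)^2}{\phi(z)^2+s},\qquad|\hat h(s,z)|\le\frac1{\Re z}.
\end{equation}
\item[(iii)] For $g(z)=\log(z/\phi(z))$ there is a positive measure $\Pi$ with
\begin{equation}\label{eq:pick}
g(z)-g(1)=\int_{[0,\infty)}\Big(\frac1{1+\omega^2}-\frac1{z^2+\omega^2}\Big)\Pi(d\omega).
\end{equation}
Moreover $\liminf_{v\to\infty}-g(e^{-v})/v\le1-q/2$, and $q\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
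(i) The substitution multiplies both $H$ and $\rho$ by $\theta=1/(1+s)$. Now use $\theta(1-\rho)\le1-\theta\rho$ and $|1-\theta H|\le1-\theta+\theta|1-H|$.

(ii) By (\ref{eq:volterra}), both $H_1*(1-H_s)$ and $sH_s*(1-H_1)$ equal $sK*H_1*H_s$. Since $|H|\le\sqrt C$, we may take Laplace transforms of these two functions on $\HH$. With $\Psi(z)=z\hat H_1(z)$, this gives
\[
(\Psi(z)+s)\,z\hat h(s,z)=\Psi(z)\qquad\text{for all }s>0.
\]
So $\Psi$ takes no negative value. It is nonconstant, because $H_1(0+)=1$ and $H_1(\infty)=0$. By the open mapping theorem it omits $0$ as well. Let $\phi$ be its principal square root.

In the first quadrant, the bounded harmonic functions $\arg z\pm\arg\phi(z)$ vanish on the real axis and have nonnegative lower limits on the imaginary axis. They are therefore nonnegative, and the fourth quadrant follows by reflection. Finally,
\[
|\phi^2+s|\ge|\phi|\Re(\phi+s/\phi)\ge|\phi|\Re\phi\ge|\phi|^2\Re z/|z| .
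\]

(iii) By (ii), $g(\sqrt w)$ is real for $w>0$ and has bounded nonnegative imaginary part for $\Im w>0$. Formula (\ref{eq:pick}) is its Nevanlinna representation. Now take $z>0$, $s=\phi(z)^2$ and $c=1/(4\sqrt C)$. Splitting the Laplace integral at $t=c/z$ gives
\[
\tfrac12=z\hat h(s,z)\le\tfrac14+\sqrt{C\Lambda(c/z)/s}.
\]
Thus $\phi(z)^2\le16C\Lambda(c/z)$, which gives the bound on the lower limit. That limit is nonnegative because $g$ is nondecreasing on $(0,\infty)$. Hence $q\le2$.
\end{proof}

The next lemma shows that an irregular calibration gains nothing over a power law.

\begin{lemma}\label{lem:jensen}
Let $\lambda$ have finite speed at least $q>0$. Let $F\ge0$ be even and convex, and let $P$ be a finite positive measure with compact support in $(0,\infty)^2$. Then
\[
\limsup_{t\to\infty}\int F\Big(\log\frac{\lambda(at)}{\lambda(bt)}\Big)P(da,db)\ge\int F\Big(q\log\frac ba\Big)P(da,db).
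\]
\end{lemma}
\begin{proof}
The function $\ell(v)=-\log\lambda(e^v)$ is nondecreasing and is $O(v)$ as $v\to\infty$. Choose $v_j\to\infty$ with $\lim\ell(v_j)/v_j\ge q$, and put $I_j=[\sqrt{v_j},v_j+\sqrt{v_j}]$. For $a<b$ and large $j$,
\[
\frac1{v_j}\int_{I_j}[\ell(v+\log b)-\ell(v+\log a)]\,dv\ge\frac{\ell(v_j)-\ell(\sqrt{v_j}+\log b)}{v_j}\log\frac ba\ge(q-o(1))\log\frac ba .
\]
Average the integral in the statement over $\log t\in I_j$. Then apply Jensen's inequality and Fatou's lemma.
\end{proof}

\section{Relative Risk Bounds}
\subsection{The Exact Two-Sided Constant}
\begin{theorem}\label{thm:T}
For $0<q<1$ we have $C_T(q)=\pi q/\sin\pi q$, and the fractional flow attains this value. For $q\ge1$ we have $C_T(q)=\infty$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Simon~\cite{S} proved, as a consequence of his Theorem~C, that for $0<q<1$ and $x\ge0$,
\[
\frac1{1+\Gamma(1-q)x}\le E_q(-x)\le\frac1{1+x/\Gamma(1+q)} .
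\]
Hence $H=Q/(Q+s)$, where $Q=Q(s,t)$ lies between $t^{-q}/\Gamma(1-q)$ and $\Gamma(1+q)t^{-q}$. Let $\lambda(t)$ be the geometric mean of these two bounds. Then
\begin{equation}\label{eq:Q}
A_q^{-1}\le Q/\lambda\le A_q,\qquad A_q^2=\Gamma(1+q)\Gamma(1-q)=\frac{\pi q}{\sin\pi q}.
\end{equation}
The ratio $H/\rho$ lies between $1$ and $Q/\lambda$, and $(1-H)/(1-\rho)$ lies between $1$ and $\lambda/Q$. Lemma~\ref{lem:spectral} gives (T) with $C=A_q^2$.

\emph{Lower bound.} Suppose that (T) holds with speed at least $q$. The speed is finite by Lemma~\ref{lem:phi}. The continuous function $H(\cdot,t)$ equals $1$ at $0$ and has no zero in $(0,1]$. Therefore $H_1(t)\ge\Lambda(t)/\sqrt C>0$.

For $t$ beyond some $t_0$ we have $H_1(t)<1$. For such $t$, the function $1-H(\cdot,t)$ has no zero in $(0,1]$, so it is positive there. Thus
\[
\bar K(t):=K([0,t])=\lim_{s\downarrow0}\frac{1-H(s,t)}s\ge\frac1{\sqrt C\lambda(t)},\qquad t\ge t_0.
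\]
Integrating (\ref{eq:volterra}) at $s=1$ gives
\[
\int_0^t\bar K(t-r)H_1(r)\,dr=\int_0^t(1-H_1(r))\,dr\le t.
\]
The range $t-r\le t_0$ contributes $O(1)$ to the left side, and the integrand is positive elsewhere. Fix $0<\kappa<1/2$. As $t\to\infty$, we obtain
\[
C+o(1)\ge\int_\kappa^{1-\kappa}\frac{\lambda(\theta t)}{\lambda((1-\theta)t)}\,d\theta=\int_\kappa^{1-\kappa}\cosh\Big(\log\frac{\lambda(\theta t)}{\lambda((1-\theta)t)}\Big)d\theta,
\]
where the equality uses the symmetry $\theta\mapsto1-\theta$. Apply Lemma~\ref{lem:jensen} and let $\kappa\to0$. This yields
\[
C\ge\int_0^1\Big(\frac{1-\theta}{\theta}\Big)^qd\theta .
\]
The integral is $\pi q/\sin\pi q$ for $q<1$ and diverges for $q\ge1$.
\end{proof}

\subsection{Relative Risk at the Optimum}
\begin{theorem}\label{thm:1035}
If a stationary method satisfies (B) with $C=1.035$, then its calibration has speed less than $0.995$. Speed $0.6$ is attainable.
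\end{theorem}
\begin{proof}
For the fractional flow with $q<1$, (\ref{eq:Q}) gives
\begin{equation}\label{eq:Bupper}
\frac{(H-\rho)^2}{\rho(1-\rho)}=\frac{s(Q-\lambda)^2}{\lambda(Q+s)^2}\le\frac{(Q-\lambda)^2}{4Q\lambda}\le\frac{(A_q-1)^2}{4A_q}.
\end{equation}
At $q=0.6$ we have $A_q^2<2$, so the right side is below $0.031$.

For the lower bound, assume that the speed $q$ is positive and apply Lemma~\ref{lem:phi}. Put $\epsilon=3/16>\sqrt{0.035}$ and $x=\sqrt{s/\Lambda(t)}$. By (\ref{eq:B}), for all $s,t>0$,
\begin{equation}\label{eq:cert}
h(s,t)-5h(25s,t)\le\frac{1+\epsilon x}{1+x^2}-5\,\frac{1-5\epsilon x}{1+25x^2}\le0.632 .
\end{equation}
To check the second inequality, clear denominators and put $d=x-3/4$. The right side minus the left side becomes
\begin{align*}
&15.8x^4-9.375x^3-3.568x^2-4.875x+4.632\\
&\qquad=(15.8x^2+14.325x+9.032)\,d^2+0.6151875\,d+0.012890625 .
\end{align*}
This is positive for $x\ge0$, since $0.62^2<4\cdot9\cdot0.012$.

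Let $m(v)=\frac d{dv}\log\phi(e^v)^2$ and $m_*=\sup_vm(v)$. Lemma~\ref{lem:phi}(iii) gives $q\le m_*\le2$. Differentiate (\ref{eq:laplace}) twice. With $z=e^v$ and $R=\phi(z)^2/(\phi(z)^2+s)$, we find
\[
\int_0^\infty\frac{z^3t^2e^{-zt}}2\,h(s,t)\,dt=R+\frac{R(1-R)}2\big[m^2(1-2R)-3m+m'\big].
\]
Since $m$ is smooth and bounded above on $\mathbb R$, there are points $v_j$ with $m(v_j)\to m_*$ and $m'(v_j)\to0$. At $z=e^{v_j}$, integrate (\ref{eq:cert}) against the probability density $z^3t^2e^{-zt}/2$, taking $s=\phi(z)^2/9$. The two values of $R$ are $9/10$ and $9/34$. Passing to the limit and rounding the coefficients down gives
\[
-0.4236+1.3247\,m_*-0.265\,m_*^2\le0.632 .
\]
The left side increases on $[0,2]$ and exceeds $0.6321$ at $0.995$. Hence $q\le m_*<0.995$.
\end{proof}

\section{Asymptotic Risk Analysis}
We now show that the fractional flow is optimal for (U) and (B) at both ends of the range of speeds, including the leading constants.

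\subsection{Risk Ratios Close to One}
\begin{theorem}\label{thm:slow}
As $q\to0$, we have $C_U(q)-1\sim\pi^2q^2/48$ and $C_B(q)-1\sim(\pi^2q^2/48)^2$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Use the fractional flow with $\lambda(t)=(e^{\gamma_E}t)^{-q}$, where $\gamma_E$ is Euler's constant. Put $f(v)=1/(1+e^v)$ and $v=\log(s/\lambda)$, so that $\rho=f(v)$. Formula (\ref{eq:hankel}) with $\vartheta=3\pi/4$ becomes
\[
H=\int_{\mathcal C}f(v+qW)\,d\mu,\qquad W=-\log z-\gamma_E,\qquad d\mu=\frac{e^z\,dz}{2\pi iz}.
\]
Since $\int e^{aW}d\mu=e^{-\gamma_Ea}/\Gamma(1+a)$, the moments of $W$ of orders $0$, $1$ and $2$ are $1$, $0$ and $-\pi^2/6$. For $|\Im w|\le\pi/2$ we have $f'''(v+w)=O(e^{|w|})\rho(1-\rho)$. Taylor's formula therefore gives, uniformly in $s$ and $t$,
\[
H=\rho+\rho(1-\rho)\Big[\frac{\pi^2q^2}{12}(2\rho-1)+O(q^3)\Big].
\]
On $[0,1]$, both $(1-\rho)(2\rho-1)$ and $\rho(1-2\rho)$ are at most $1/8$, and $\rho(1-\rho)(2\rho-1)^2\le1/16$. Lemma~\ref{lem:spectral} gives both upper bounds.

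\emph{Lower bound.} In case (U), set $\epsilon=\sqrt C-1$ and $a=3$. In case (B), set $\epsilon=\sqrt{C-1}$ and $a=3+2\sqrt2$. It suffices to consider $\epsilon\to0$. Fix $z>0$ and let $\tau$ be a standard exponential variable. Put
\[
s_\pm=a^{\pm1}\phi(z)^2,\qquad Z_\tau=\log\big(\Lambda(\tau/z)/\phi(z)^2\big).
\]
At time $\tau/z$, the corresponding ridge values $\rho_\pm$ satisfy
\[
\rho_--\rho_+=d(Z_\tau),\qquad d(Z):=\frac{a^2-1}{a^2+1+2a\cosh Z}.
\]
By (\ref{eq:laplace}), the difference $h(s_-,\tau/z)-h(s_+,\tau/z)$ has mean $d(0)$. By Lemma~\ref{lem:phi}(i), it is at most $d(Z_\tau)+\epsilon w(Z_\tau)$. Here $w=1+d$ in case (U), and $w=\sum_\pm\sqrt{\rho_\pm(1-\rho_\pm)}$ in case (B). Hence
\begin{equation}\label{eq:spread}
\mathbb E[d(0)-d(Z_\tau)]\le\epsilon\,\mathbb Ew(Z_\tau).
\end{equation}
The function $w$ is bounded and continuous, and $d$ is strictly decreasing in $|Z|$. So $Z_\tau\to0$ in probability as $\epsilon\to0$, uniformly in $z$ and in the method. Since $Z_\tau$ is monotone in $\tau$, it tends to $0$ uniformly on each compact interval $J\subset(0,\infty)$.

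Near $0$ we have $d(0)-d(Z)\sim a(a-1)Z^2/(a+1)^3$. In case (U) this coefficient is $3/32$ and $w(0)=3/2$. In case (B) it is $1/(8\sqrt2)$ and $w(0)=1/\sqrt2$. With $N=16$ and $N=8$ respectively, (\ref{eq:spread}) yields
\[
(N+o(1))\epsilon\ge\int_JZ_\tau^2e^{-\tau}d\tau\ge\frac12\iint_{J^2}\Big(\log\frac{\Lambda(\tau/z)}{\Lambda(\tau'/z)}\Big)^2e^{-\tau-\tau'}d\tau\,d\tau'
\]
for every $z>0$. Apply Lemma~\ref{lem:jensen} to $\Lambda$, with $t=1/z$. As $J$ is arbitrary and $\operatorname{Var}(\log\tau)=\pi^2/6$, we obtain $\epsilon\ge(1-o(1))\pi^2q^2/(6N)$. This gives both lower bounds.
\end{proof}

\subsection{Speeds Close to Two}
\begin{theorem}\label{thm:fast}
Let $\nu=2$ for (U) and $\nu=1$ for (B), and put $b_\nu=\sup_{x>0}(1-\cos x)/x^\nu$, so that $b_2=1/2$. As $q\uparrow2$, the corresponding constant $C_U(q)$ or $C_B(q)$ is asymptotic to
\[
b_\nu\Big(\frac{4\nu}{\pi e(2-q)}\Big)^{\nu}.
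\]
For $q\ge2$ both constants are infinite.
\end{theorem}

The idea of the lower bound is as follows. A method of speed $2-4\gamma/\pi$ behaves, at some frequency, like an oscillator with damping ratio at most about $\gamma$. After about $1/\gamma$ periods that direction still has a large bias, while much flatter directions have already acquired variance. No single ridge penalty accounts for both.

\begin{proof}
\emph{Upper bound.} Let $\gamma=\pi(2-q)/4$ and $x=ts^{1/q}$. Collapsing the contour in (\ref{eq:hankel}) onto the negative axis gives the classical formula, valid for $1<q<2$,
\[
H=E_q(-x^q)=\frac2q\,e^{x\cos(\pi/q)}\cos\Big(x\sin\frac\pi q\Big)+\frac{\sin\pi q}\pi\int_0^\infty\frac{e^{-rx}r^{q-1}\,dr}{r^{2q}+2r^q\cos\pi q+1}.
\]
For $q\ge3/2$ the last term is $O(\gamma)\min(1,x^{-q})$. Also $\cos(\pi/q)\sim-\gamma$. Hence $|H|\le1+o(1)$, and $H\to\cos x$ on bounded sets. Equation (\ref{eq:volterra}) then gives $|1-H|\le(1+o(1))x^q/2$. Together these facts give
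\[
M_+:=\sup_xx^{q\nu/2}|H|\le(1+o(1))\Big(\frac\nu{e\gamma}\Big)^\nu,\qquad M_-:=\sup_xx^{-q\nu/2}|1-H|\le b_\nu+o(1).
\]
Take $\lambda(t)=(M_+/M_-)^{1/\nu}t^{-q}$, and put $u=s/\lambda$ and $M=M_+M_-$. For small $\gamma$,
\[
|H|\le\min(2,\sqrt Mu^{-\nu/2}),\qquad|1-H|\le\min(3,\sqrt Mu^{\nu/2}).
\]
Note that $1/\rho=1+u$ and $1/(1-\rho)=1+1/u$. For $\nu=2$, it follows that (\ref{eq:U}) holds with $\sqrt C=\sqrt M+3$. For $\nu=1$, the left side of (\ref{eq:ratio}) is at most $M+22$, as one sees by treating $u\le1$ and $u>1$ separately.

\emph{Lower bound.} Take a sequence of numbers $\gamma\downarrow0$ and a sequence of methods, with constants $C$ and speeds greater than $2-4\gamma/\pi$. We suppress the index and pass to subsequences freely. It is enough to prove that
\begin{equation}\label{eq:goal}
\liminf C\gamma^\nu\ge b_\nu(\nu/e)^\nu .
\end{equation}
Applied to one fixed method, this also excludes speed $2$. By Lemmas~\ref{lem:spectral} and~\ref{lem:phi},
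\begin{equation}\label{eq:two}
|h(s,t)|\le\sqrt C\,(\Lambda(t)/s)^{\nu/2},\qquad|1-h(s,t)|\le\sqrt C\,(s/\Lambda(t))^{\nu/2}.
\end{equation}

\emph{Step 1: choice of a frequency.} The function $F(v)=-g(e^{-v})-2\gamma v/\pi$ satisfies $F'\ge-\gamma$, and $\liminf_{v\to\infty}F(v)=-\infty$ by Lemma~\ref{lem:phi}(iii). Choose $v_1>0$ with $F(v_1)<F(0)-\sqrt\gamma$, and let $v_0$ maximize $F$ on $[0,v_1]$. Then $v_1-v_0\ge\gamma^{-1/2}$. With $r=e^{-v_0}$, replace $h$, $\Lambda$ and $\phi$ by
\[
h(\phi(r)^2s,t/r),\qquad\Lambda(t/r)/\phi(r)^2,\qquad\phi(rz)/\phi(r).
\]
This preserves (\ref{eq:laplace}), (\ref{eq:two}) and the form of (\ref{eq:pick}). Now $g(1)=0$ and
\begin{equation}\label{eq:flat}
0\le-g(e^{-v})\le2\gamma v/\pi\qquad\text{for }0\le v\le\gamma^{-1/2}.
\end{equation}
In particular $g'(1)=\int2(1+\omega^2)^{-2}\Pi(d\omega)\le2\gamma/\pi$. By (\ref{eq:pick}), the functions $g/\gamma$ are locally uniformly bounded on $\HH$. We may therefore assume that $g/\gamma\to G$, and then
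\begin{equation}\label{eq:expand}
\phi(z)=z-\gamma zG(z)+o(\gamma)\qquad\text{locally uniformly on }\HH.
\end{equation}
The function $G(\sqrt w)$ is again a Nevanlinna function that is real for $w>0$. It has finite boundary values almost everywhere. Keeping only the absolutely continuous part of its representation gives
\[
\frac2\pi\ge G'(1)\ge\frac2\pi\int_0^\infty\Im G(i\omega)\,\frac{2\omega\,d\omega}{(1+\omega^2)^2}.
\]
The weight has total mass one, so $\Omega=\{\omega>0:\Im G(i\omega)\le1\}$ has positive measure. Fix a density point $\omega_0>0$ of $\Omega$, and put $\tau=\nu/\omega_0$ and $\Lambda_*=\Lambda(\tau/\gamma)$.

We will test $h$ against smooth probability densities $\chi$ with compact support in $(0,\infty)$. Write $\chi(v)=\int\tilde\chi(\xi)e^{-(1+i\xi)v}d\xi$, where $\tilde\chi$ is a Schwartz function. Then
\begin{equation}\label{eq:test}
I(s,\omega):=\int\chi(v)e^{-i\omega v/\gamma}h(s,v/\gamma)\,dv=\int\tilde\chi(\xi)\,\gamma\hat h\big(s,i\omega+\gamma(1+i\xi)\big)\,d\xi .
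\end{equation}
By (\ref{eq:laplace}), the factor $\gamma\hat h$ in the last integral has modulus at most $1$. This justifies the limits taken under the integral below.

\emph{Step 2: variance in the flat directions.} By (\ref{eq:flat}), $\phi(\gamma z)/\gamma\to z$ for each $z>0$. These functions have positive real part, so by Vitali's theorem they converge on all of $\HH$. Hence $\gamma\hat h(\gamma^2x^2,\gamma z)\to z/(z^2+x^2)$ for $x>0$, and
\[
I(\gamma^2x^2,0)\to\int\chi(v)\cos(xv)\,dv.
\]
If $\chi$ is supported in $(0,\tau)$, then (\ref{eq:two}) and the monotonicity of $\Lambda$ give $1-I(\gamma^2x^2,0)\le\sqrt C(\gamma x)^\nu\Lambda_*^{-\nu/2}$. Pass to the limit, let $\chi$ concentrate at $\tau$, and optimize over $x$. We obtain
\begin{equation}\label{eq:var}
\liminf\sqrt C\,\gamma^\nu\Lambda_*^{-\nu/2}\ge b_\nu\tau^\nu .
\end{equation}

\emph{Step 3: oscillation near the chosen frequency.} Fix an integer $N\ge2$ and let $R=2N\omega_0$. By the Poisson representation of positive harmonic functions, $\Re\phi(x+i\omega)/x$ is nonincreasing in $x$. Apply (\ref{eq:expand}) on the segment $\Re z=R$, $|\Im z|\le R$. It follows that there is a constant $\kappa$, independent of $\gamma$, such that
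\begin{equation}\label{eq:julia}
\Re\phi(z)\ge a\Re z\quad\text{for }z\in\HH,\ |z|\le R,\qquad\text{where }a=1-\kappa\gamma .
\end{equation}
Let $\Delta=\{\zeta\in\HH:|\zeta-i\omega_0|<\omega_0/2\}$ and $J=(\omega_0/2,3\omega_0/2)$. Fix $\xi\in\mathbb R$ and an integer $1\le k<N$. With $z=k\zeta+\gamma(1+i\xi)$, define
\[
\Phi(\zeta)=\frac\gamma z\,\frac{\phi(z)^2}{\phi(z)^2-a^2\zeta^2}=\frac\gamma z+\frac{a\zeta}{2z}\Big[\frac\gamma{\phi(z)-a\zeta}-\frac\gamma{\phi(z)+a\zeta}\Big].
\]
For small $\gamma$, both denominators in the bracket have real part at least $a\gamma$, by (\ref{eq:julia}). So the functions $\Phi$ are holomorphic on $\Delta$, continuous on its closure, and uniformly bounded. By (\ref{eq:expand}), they converge on $\Delta$ to $0$ if $k>1$. If $k=1$, they converge to
\[
\frac1{2(1+i\xi+m(\zeta))},\qquad\text{where }m(\zeta)=\zeta(\kappa-G(\zeta))\text{ and }\Re m\ge0 .
\]
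Bounded pointwise convergence of holomorphic functions implies weak-$*$ convergence of their boundary values. (Map $\Delta$ to a disc, where the Poisson kernels span a dense subspace of $L^1$.) For $\omega\in J$ the boundary value is $\Phi(i\omega)=\gamma\hat h(a^2\omega^2,ik\omega+\gamma(1+i\xi))$. So (\ref{eq:test}) gives, weak-$*$ in $L^\infty(J)$,
\begin{equation}\label{eq:weak}
I(a^2\omega^2,\omega)\to\frac12\int\chi(v)e^{-m(i\omega)v}dv,\qquad I(a^2\omega^2,k\omega)\to0\quad(1<k<N).
\end{equation}

\emph{Step 4: bias near the chosen frequency.} We may assume that $\sqrt C\Lambda_*^{\nu/2}$ has a limit $A$. If $A=\infty$, then (\ref{eq:goal}) follows from (\ref{eq:var}), so let $A<\infty$. The polynomial
\[
P(\theta)=\sum_{|k|<N,\ k\text{ odd}}(1-|k|/N)e^{ik\theta}
\]
is half the difference of two translates of the Fej\'er kernel, so $|P|$ has mean at most $1$. Let $\chi$ be supported in $(\tau,\infty)$. By (\ref{eq:two}) and periodic averaging, for each $\theta$ and uniformly in $\omega\in J$,
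\[
\int\chi(v)P(\omega v/\gamma+\theta)\,h(a^2\omega^2,v/\gamma)\,dv\le(A+o(1))\,\omega^{-\nu}.
\]
Expand $P$ and apply (\ref{eq:weak}). For almost every $\omega\in J$,
\[
\Big(1-\frac1N\Big)\Re\Big(e^{-i\theta}\int\chi(v)e^{-m(i\omega)v}dv\Big)\le A\omega^{-\nu}.
\]
Use a countable dense set of $\theta$ and a sequence of $\chi$ concentrating at $\tau$. Since $\Re m(i\omega)=\omega\Im G(i\omega)$, we get $A\ge(1-1/N)\omega^\nu e^{-\tau\omega}$ for almost every $\omega\in\Omega\cap J$. Letting $\omega\to\omega_0$ and then $N\to\infty$ gives $A\ge\omega_0^\nu e^{-\tau\omega_0}$. Multiplying this by (\ref{eq:var}) and using $\tau\omega_0=\nu$ proves (\ref{eq:goal}).
\end{proof}

\begin{remark}
The functions $C_U$ and $C_B$ are nondecreasing and finite on $(0,2)$. Theorems~\ref{thm:slow} and~\ref{thm:fast} therefore give, up to absolute constant factors and for all $0<q<2$,
\[
C_U(q)-1\asymp\frac{q^2}{(2-q)^2},\qquad C_B(q)-1\asymp\frac{q^4}{2-q}.
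\]
\end{remark}

\begin{remark}
Neither hypothesis on the method can be dropped from Theorem~\ref{thm:fast}. MGF reaches speed 2 with a friction that depends on the design. Nesterov's flow satisfies (B) at speed 2 with a friction that depends on time~\cite{SA}. Note also that the condition $D\succ2S^{1/2}$ stated in~\cite{WZF} would by itself allow $D=3I$ for our designs. No finite risk ratio under $\lambda=2/t^2$ holds for that choice, so their tuning of the friction to each eigenvalue is essential.
\end{remark}

\section{Numerical Examples}
The table evaluates Theorem~\ref{thm:T} and the bound (\ref{eq:Bupper}), rounding upwards. By Lemma~\ref{lem:discrete}, the fractional iteration achieves these values with the stated order of gradient evaluations.
\begin{center}
\begin{tabular}{cccc}
\toprule
Speed $q$ & Steps to reach $\lambda$ & $C_T(q)$ & Upper bound on $C_B(q)$\\
\midrule
$1/4$ & $\lambda^{-4}$ & 1.111 & 1.0007\\
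$1/2$ & $\lambda^{-2}$ & 1.571 & 1.013\\
$3/5$ & $\lambda^{-5/3}$ & 1.982 & 1.030\\
\bottomrule
\end{tabular}
\end{center}
Since $C_T(1/2)=\pi/2>1.54$, a stationary method whose risk stays within a factor 1.54 of ridge in both directions has speed less than $1/2$. It is thus more than quadratically slower than gradient descent.

\section{Conclusion}
For stationary gradient methods that do not know the design, speed and closeness to ridge are in conflict, however much memory is available. The calibration of~\cite{WZF} is impossible with any constant, and their Bayes constant is possible only at a speed below that of gradient descent. Fractional gradient flow is exactly optimal for the two-sided comparison. For the one-sided and Bayes comparisons, its excess ratio is optimal in order at every speed, and in the leading constant at both ends.

We have not determined the exact values of $C_U(q)$ and $C_B(q)$ at intermediate speeds. In particular, the largest speed compatible with the ratio 1.035 is located only between $0.6$ and $0.995$. Our lower bounds concern the whole path under a calibration that does not depend on the design. It remains open how they change when the stopping time may depend on it.

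\end{document}
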